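# Generalized Causal Sensitivity Analysis without a Curse of Outcome Dimension: Minimax Theory for Smooth Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized causal sensitivity analysis bounds functionals of a multivariate interventional distribution under a wide class of sensitivity models. Its guarantees assume that the observational distribution is known. We determine how accurately the sharp bounds can be learned from $n$ outcomes at a given covariate and treatment value. We cover every generalized treatment sensitivity model with absolutely continuous latent shifts, and every query with three bounded derivatives along mixtures. Neither has to be convex. Up to a factor $\log^3 n$, every such query is as easy as the mean of one binary outcome, whatever the outcome dimension. The minimax rate is exactly $n^{-1/2}$ for the marginal and Rosenbaum models and $1/\log n$ for the Kullback–Leibler model. For the divergence $|u-1|^p$ with $1<p<2$ it is $(\log n/n)^{1-1/p}$, where the logarithm is the exact price of nonlinearity. Under the marginal model and two uniqueness conditions, the estimator is asymptotically normal. We also treat continuous covariates and treatments under a Hölder condition.

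## 1 Introduction

Observational data do not identify the effect of a treatment when confounders are unobserved. Sensitivity analysis limits the strength of the confounding and reports the range of effects that remain possible. With several outcomes, many questions concern their joint distribution. A clinician may ask, for example, whether heart rate and blood pressure would remain associated if every patient were ventilated. Such a query is nonlinear, and usually neither convex nor concave.

Frauen et al. (2024) gave these problems a common form. Their *generalized treatment sensitivity models* (GTSMs) restrict how the distribution of the confounder shifts under an intervention. Their method, NeuralCSA, fits the outcome density and then optimizes the query over admissible shifts. They prove correctness at the population level and leave estimation guarantees open.

There are two reasons to doubt that good guarantees exist at this generality. First, the density of many outcomes cannot be estimated accurately without strong assumptions. Second, the worst-case shift can exploit sampling noise. On the empirical distribution it has one free weight per observation, and under $f$-sensitivity models these weights are unbounded.

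We show that neither problem causes a curse of dimensionality for smooth queries. The difficulty is governed by one function of the sensitivity model, its *envelope* $G(s)$. This is the largest interventional probability that the model can give to an event of observational probability $s$.

Our **contributions** are:

1. For every GTSM with absolutely continuous shifts, we determine the minimax risk over smooth queries up to a factor $\log^3 n$. The constants do not depend on the outcome space, and no density is estimated.
2. We obtain exact rates for bounded shifts, for the Kullback–Leibler (KL) model, and for convex models with $G(s)\asymp s^\theta$, $0<\theta<1/2$. In the last case, nonlinear queries are harder than linear ones by exactly $(\log n)^\theta$.
3. We give finite-sample confidence intervals for bounded shifts. Under the marginal sensitivity model (MSM), we prove a central limit theorem when the worst case and an associated quantile are unique.

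## 2 Related work

**Causal sensitivity analysis:** Estimation theory is well developed for means. It covers the MSM (Dorn & Guo, 2023; Dorn et al., 2025), Rosenbaum's model (Yadlowsky et al., 2022), and $f$-sensitivity models (Jin et al., 2022). Frauen et al. (2023) also derive bounds on distributional queries for a scalar outcome under MSM-type models. In these problems the worst-case weights are ordered by the outcome. For a nonlinear query on several outcomes, the ordering is itself unknown.

**Distributionally robust estimation:** For the worst-case expectation of a fixed function, Duchi & Namkoong (2021) give rates over Cressie–Read balls. Li (2026) relates the sample complexity to the growth of a general divergence, including cases where no distribution-free rate exists. Our statements about *linear* queries under $f$-sensitivity models are close to theirs and serve as a benchmark.

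**Sampling nonconvex problems:** Alon et al. (2003) and Rudelson & Vershynin (2007) estimated the optimum of a dense constraint satisfaction problem from about $\varepsilon^{-4}$ sampled variables. The optimal order $\varepsilon^{-2}$ was recently obtained for Max-Cut (Bender & Krauthgamer, 2026; He, 2026) and for fixed arity and alphabet (Bei & Wu, 2026). A polynomial query with bounded weights is a close relative, and we claim no novelty for the root-$n$ rate in that special case. Our main results concern unbounded weights, queries of no fixed degree, and limit distributions.

## 3 Mathematical background

**Notation:** We write $R\varphi=\int\varphi\,dR$ and $\mathrm{TV}(R,R')=\sup_S|R(S)-R'(S)|$. The Hellinger distance is the $L^2$ distance between square-root densities. The outcome space $\mathcal Y$ is any standard Borel space, such as $\mathbb R^{d_y}$.

### 3.1 Problem setup

**Data-generating process:** We observe covariates $X$, a treatment $A$ and outcomes $Y$, but not the confounder $U$. Fix $(x,a)$ and put $P=\mathbb P_{\rm obs}(Y\mid x,a)$. Until Section 5.3, the data are $n\ge3$ independent draws $Y_1,\dots,Y_n$ from $P$, with empirical distribution $P_n$, and the treatment distribution is known.

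**Assumption 1.** *Consistency and positivity hold, and $Y(a)\perp A\mid X,U$. Every distribution in the sensitivity model satisfies $\mathbb P(U\mid x)\ll\mathbb P(U\mid x,a)$.*

The last condition says that the intervention reaches no confounder values that never occur under treatment $a$.

**Causal queries:** A query is a number $F(\mathbb P(Y(a)\mid x))$, where $F$ is defined on all distributions on $\mathcal Y$.

**Definition 1.** *$F$ is $L$-smooth if there are a jointly measurable $\varphi_R(y)$ with $|\varphi_R|\le L$ and bounded measurable functions $\psi_R(y,\cdot)$ such that, for all $R,R',y$,*
$$F(R')-F(R)=\int_0^1(R'-R)\varphi_{(1-t)R+tR'}\,dt,\tag{1}$$
$$|\varphi_{R'}(y)-\varphi_R(y)-(R'-R)\psi_R(y,\cdot)|\le L\,\mathrm{TV}(R,R')^2.\tag{2}$$

We call $\varphi_R$ the influence function. No continuity in $y$ is required. For a symmetric measurable kernel with $|h|\le1$, the query $\int h\,dR^{\otimes r}$ is $2r^3$-smooth, with $\varphi_R(y)=r\int h(y,\cdot)\,dR^{\otimes(r-1)}$. A $C^3$ function of finitely many such queries is also smooth. Examples are set probabilities, Kendall's and Spearman's coefficients, and squared kernel distances and dependence measures with bounded kernels. For bounded outcomes, covariances and ridge regression coefficients are included.

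### 3.2 Causal sensitivity analysis

A GTSM $\mathcal M$ consists of the full distributions that reproduce $\mathbb P_{\rm obs}$ and satisfy
$$\mathcal D_{x,a}\big(\mathbb P(U\mid x),\mathbb P(U\mid x,a)\big)\le\Gamma\quad\text{for all }x,a,$$
for given functionals $\mathcal D_{x,a}$ (Frauen et al., 2024).

**Task:** Estimate the sharp upper bound $Q^+=\sup_{\mathbb P\in\mathcal M}F(\mathbb P(Y(a)\mid x))$. Lower bounds follow by replacing $F$ with $-F$.

## 4 The envelope of a GTSM

**Motivation:** We need a description of a latent shift that does not depend on the latent space. We use the power of the best test that detects the shift.

**Definition 2.** *The shift curve of a distribution in $\mathcal M$ is*
$$g(s)=\sup\{\mathbb E[\chi(U)\mid x]:\ 0\le\chi\le1,\ \mathbb E[\chi(U)\mid x,a]\le s\}.$$
*Let $\mathcal G$ be the set of these curves. The envelope and the rate of $\mathcal M$ are*
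$$G(s)=\sup_{g\in\mathcal G}g(s),\qquad r_n=\sup_{1/n\le s\le1}\frac{G(s)}{\sqrt{ns}}.$$

Each $g$ is continuous, concave and nondecreasing, with $g(0)=0$ and $g(1)=1$. We call any such function a curve. We set $G(s)=1$ for $s>1$, and define
$$K_g(P)=\{R:\ R(S)\le g(P(S))\text{ for all measurable }S\}.$$

**Lemma 1.** *Under Assumption 1, $Q^+=Q^+(P):=\sup_{g\in\mathcal G}\sup_{R\in K_g(P)}F(R)$, and $\mathcal G$ does not depend on $P$.*

This consequence of Blackwell's theorem plays the role of the two-stage theorem of Frauen et al. (2024).

## 5 Estimating the sharp bounds

### 5.1 Sensitivity analysis on the sample

Our estimator is $\widehat Q^+=Q^+(P_n)$. It maximizes $F(\sum_ic_i\delta_{Y_i})$ over probability vectors $c$ such that, for some $g\in\mathcal G$ and every $k$, the $k$ largest entries sum to at most $g(k/n)$. Under the MSM these are box constraints.

### 5.2 Theoretical guarantees

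Assumption 1 holds throughout, and all proofs are in Appendix A. The minimax risk over smooth queries is
$$\mathfrak R_n=\sup_{\mathcal Y,\ F\ 1\text{-smooth}}\ \inf_T\ \sup_P\ \mathbb E|T-Q^+(P)|,$$
where $T$ ranges over all estimators. Put
$$\kappa=\min\Big\{\log n,\ \sup_{g\in\mathcal G}\int_0^1g'\log g'\Big\},\qquad H=\kappa+\log3,\qquad\eta^2=\frac{H\log n}{n}.$$
The supremum in $\kappa$ is the largest KL divergence of an admissible shift.

**Theorem 1 (All sensitivity models).** *There are universal constants $C,C'$ such that the following hold for every GTSM.*

*(a) For every $\mathcal Y$, every $P$ and every $L$-smooth $F$,*
$$\mathbb E|\widehat Q^+-Q^+|\le CL\int_0^1G\Big(\frac{\eta^2}{u^2}\Big)\log\frac1u\,du\le C'L\sqrt H\,(\log n)^{5/2}\,r_n.\tag{3}$$

*(b) For a linear query $F(R)=Rh$ with $|h|\le L$, the risk is at most $6Lr_n$.*

*(c) For the mean of a binary outcome, every estimator has worst-case risk at least $r_n/48$.*

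*Hence $r_n\lesssim\mathfrak R_n\lesssim r_n\log^3n$. Moreover, $\mathfrak R_n\to0$ if and only if $G(0+)=0$.*

**Intuition:** A minimax argument matches each reweighting of the sample with a reweighting of the population that looks alike to all relevant influence functions. Smoothness forces these influence functions into a small class, whatever the outcome space. It then remains to control their upper-tail averages at all tail probabilities simultaneously. The envelope determines how much weight the model can put on thin tails, where data are scarce.

Some logarithm in (3) is necessary.

**Theorem 2 (The price of nonlinearity).** *Suppose that $\mathcal G$ is convex and $G(s)\asymp s^\theta$ on $(0,1]$, with $0<\theta<1/2$. Then*
$$\mathfrak R_n\asymp(\log n/n)^\theta,\qquad\text{whereas}\qquad r_n\asymp n^{-\theta},$$
*and $\widehat Q^+$ attains this rate. For the $\chi^2$-sensitivity model of Section 6, $\mathfrak R_n\gtrsim\sqrt{\log n/n}$, whereas $r_n\asymp n^{-1/2}$.*

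For bounded shifts the logarithms disappear. Under the MSM with $\Gamma>1$, the identified set is $\{R:w_-\le dR/dP\le w_+\}$, where $w_\pm=\pi+(1-\pi)\Gamma^{\pm1}$. Here $\pi=\mathbb P(a\mid x)$ for a binary treatment and $\pi=0$ for a continuous one. Let $\omega(u)=w_+u$ for $u\ge0$ and $\omega(u)=w_-u$ for $u<0$.

**Theorem 3 (Inference under bounded shifts).** *Let $F$ be $L$-smooth.*

*(a) If $G(s)\le\Lambda s$ for all $s$, then with probability at least $1-\delta$,*
$$|\widehat Q^+-Q^+|\le\frac{L\Lambda}{\sqrt n}\Big(12\sqrt{\log(3\Lambda)}+\sqrt{2\log(2/\delta)}\Big).$$

*(b) Fix $P$ and $F$ under the MSM. Suppose that $F$ has a unique maximizer $R^*$ on the identified set, and that $\varphi_{R^*}(Y)$ has a unique $\Gamma/(1+\Gamma)$-quantile $q^*$ under $P$. Then*
$$\widehat Q^+-Q^+=(P_n-P)\,\omega(\varphi_{R^*}-q^*)+o_{\mathbb P}(n^{-1/2}).$$
*In particular, $\sqrt n(\widehat Q^+-Q^+)$ converges to a centered normal law with variance $\mathrm{Var}_P\,\omega(\varphi_{R^*}-q^*)$.*

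Under the conditions of (b), optimizing $n$ weights in a nonconvex objective therefore causes no first-order bias.

### 5.3 Continuous covariates and treatments

Now let the data be $n$ independent draws of $(X,A,Y)$, where $(X,A)$ has $d$ continuous coordinates. Fix $\beta\in(0,1]$.

**Theorem 4.** *Suppose that, for every $h\le1$, the $h$-neighborhood of $(x,a)$ has probability at least $c_0h^d$, and that on it the conditional outcome distribution is within Hellinger distance $C_0h^\beta$ of $P$. Let $\mathcal G$ be known and put $k=n^{2\beta/(2\beta+d)}$.*

*For every $L$-smooth query, a local version of $\widehat Q^+$ has risk $O(Lr_k\log^3k)$, and risk $O(Lk^{-1/2})$ if $G(s)\le\Lambda s$. The constants do not depend on $\mathcal Y$.*

*Conversely, take a uniform design on the unit ball around $(x,a)$, $C_0=1$, and the mean of a binary outcome. Then every estimator has worst-case risk at least $r_k/48$.*

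For the binary-treatment models below, $\mathcal G$ depends on the data distribution only through $\pi$. Replacing $\pi$ by an estimate $\hat\pi$ adds at most $2L|\hat\pi-\pi|$ to the error, by (7) in the appendix.

## 6 Rates for common sensitivity models

Let $w$ be the density of $\mathbb P(U\mid x,A\ne a)$ with respect to $\mathbb P(U\mid x,a)$ for a binary treatment. For a continuous treatment, use $\mathbb P(U\mid x)$ in the numerator. Following Jin et al. (2022), an $f$-sensitivity model with $\Gamma>0$ requires $\mathbb Ef(w)\le\Gamma$ and $\mathbb E[wf(1/w)]\le\Gamma$ under $\mathbb P(U\mid x,a)$.

**Lemma 2.** *The envelopes have the orders in Table 1 as $s\to0$. For $f$-sensitivity models, $\mathcal G$ is convex.*

**Table 1:** Minimax rates for fixed $\Gamma$ and $\pi$.

| Model | $G(s)$ | Linear queries | Smooth queries |
|---|---|---|---|
| MSM, Rosenbaum | $s$ | $n^{-1/2}$ | $n^{-1/2}$ |
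| $\chi^2$ | $s^{1/2}$ | $n^{-1/2}$ | between $\sqrt{\log n/n}$ and $\sqrt{\log^5n/n}$ |
| $f(u)=\lvert u-1\rvert^p$, $1<p<2$ | $s^{1-1/p}$ | $n^{-(1-1/p)}$ | $(\log n/n)^{1-1/p}$ |
| KL | $1/\log(1/s)$ | $1/\log n$ | $1/\log n$ |
| Total variation, Hellinger | $1$ | $1$ | $1$ |

**Conclusion.** For smooth queries, multiple outcomes and nonlinearity cost at most logarithmic factors. The choice of sensitivity model matters far more. In the worst case, accuracy $\varepsilon$ takes order $\varepsilon^{-2}$ observations under the MSM and $e^{\Theta(1/\varepsilon)}$ under the KL model. Under the total variation model, no estimator is uniformly consistent.

## A Proofs

By scaling, we take $L=1$. The letter $C$ denotes constants that may change from line to line.

Several techniques are borrowed. Controlling a nonlinear functional through its set of gradients follows Chatterjee & Dembo (2016). We use symmetrization for sample-dependent classes (Cannon et al., 2002), Maurey's sampling method (see Zhang, 2002), and localized chaining with uniform covers (Srebro et al., 2010). Rudelson & Vershynin (2007) applied contraction to sampled cut norms. The two-point lower bound follows Donoho & Liu (1991).

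### A.1 Identification and comparison

**Proof of Lemma 1.** Blackwell's (1953) theorem states that a Markov kernel maps one pair of distributions to a second pair if and only if, at every size, the best test for the first pair is at least as powerful as every test for the second. By Jensen's inequality, $R\in K_g(P)$ is equivalent to $R\chi\le g(P\chi)$ for all tests $\chi$. So $R\in K_g(P)$ exactly when some outcome kernel maps $\mathbb P(U\mid x,a)$ to $P$ and $\mathbb P(U\mid x)$ to $R$.

A GTSM constrains only the law of $(X,U,A)$, so every such kernel is allowed. At other values of $(x,a)$, use the observed outcome law as the kernel. ∎

The same argument and data processing give $\mathrm{KL}(R\|P)\le\int g'\log g'$ for $R\in K_g(P)$.

**Support functions.** For $|\varphi|\le B$,
$$\rho_g(\varphi;P):=\max_{R\in K_g(P)}R\varphi=-B+\int_{-B}^Bg(P(\varphi>t))\,dt.\tag{4}$$
The inequality "$\le$" is immediate. Equality holds for the density $\mathbb E[g'(V)\mid Y]$, where $V$ is uniform and $\varphi(Y)$ is a nonincreasing function of $V$.

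Every curve can be written as $g(s)=\int\min(s/\alpha,1)\,d\lambda(\alpha)$ for a probability measure $\lambda$ on $(0,1]$. This measure satisfies $\lambda((0,s])\le g(s)$ and $\int\alpha^{-1}d\lambda=g'(0)$. Hence, as in Kusuoka (2001) and Rockafellar & Uryasev (2000),
$$\rho_g=\int\rho_\alpha\,d\lambda(\alpha),\qquad\rho_\alpha(\varphi;P)=\min_{|q|\le B}\{q+\alpha^{-1}P(\varphi-q)_+\}.\tag{5}$$

For $g\in\mathcal G$ and real $k\ge1$, we also have
$$|g(s)-g(t)|\le r_k\big(1+2\sqrt k\,|\sqrt s-\sqrt t|\big).\tag{6}$$
To see this, let $s>t$. If $s<1/k$, the difference is at most $G(1/k)\le r_k$. Otherwise, concavity bounds it by $(s-t)G(s)/s\le2(\sqrt s-\sqrt t)G(s)/\sqrt s$.

**Lemma 3 (Comparison).** *Let $\Phi$ be a convex set of bounded functions that contains $\varphi_R$ for every $R$ in the convex hull of $K_g(P)\cup K_{\tilde g}(\tilde P)$. Then*
$$\sup_{K_{\tilde g}(\tilde P)}F-\sup_{K_g(P)}F\le\sup_{\varphi\in\Phi}\{\rho_{\tilde g}(\varphi;\tilde P)-\rho_g(\varphi;P)\}.$$

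*Proof.* Fix $R'\in K_{\tilde g}(\tilde P)$. The densities of $K_g(P)$ form a closed, convex, uniformly integrable set, which is therefore weakly compact in $L^1(P)$. The map $(R,\varphi)\mapsto(R'-R)\varphi$ is affine in each argument and continuous in $R$. The minimax theorem (Fan, 1953) gives
$$\min_{R\in K_g(P)}\sup_{\varphi\in\Phi}(R'-R)\varphi=\sup_{\varphi\in\Phi}\{R'\varphi-\rho_g(\varphi;P)\}.$$
For the minimizing $R$, (1) bounds $F(R')-F(R)$ by this value. ∎

Taking all functions bounded by $1$ and using (4) yields
$$\Big|\sup_{K_{\tilde g}(\tilde P)}F-\sup_{K_g(P)}F\Big|\le2\sup_S|\tilde g(\tilde P(S))-g(P(S))|.\tag{7}$$

### A.2 The class of influence functions

**Lemma 4 (Expansion).** *There are measurable kernels $h_m(y;z_1,\dots,z_m)$ with $|h_m|\le m^{-2}$ such that $\varphi_R(y)=\sum_{m\ge1}\int h_m(y;z)\,dR^{\otimes m}(z)$ for all $R$ and $y$.*

*Proof.* Let $E_z$ be the empirical distribution of $z=(z_1,\dots,z_m)$, and let $E_z^{-j}$ be the one that omits $z_j$. Put $h_1(y;z)=\varphi_{\delta_z}(y)$ and, for $m\ge2$,
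$$h_m(y;z)=\varphi_{E_z}(y)-\frac1m\sum_{j=1}^m\varphi_{E_z^{-j}}(y).$$
The measures $E_z^{-j}$ average to $E_z$ and lie within total variation $1/m$ of it. The linear terms in (2) therefore cancel, and $|h_m|\le m^{-2}$.

The first $m$ terms of the series telescope to $\mathbb E\varphi_{E_Z}(y)$, where $Z\sim R^{\otimes m}$. Pass from $R$ to $E_Z$ by adding $(\delta_{Z_j}-R)/m$ for $j=1,\dots,m$. At each step the linear term in (2) has conditional mean zero and the remainder is at most $m^{-2}$. Thus $|\mathbb E\varphi_{E_Z}(y)-\varphi_R(y)|\le1/m$. ∎

For a finite measure $M$, let $\Phi(M)$ consist of the functions $\sum_m\int h_m(\cdot;z)\,dT_m(z)$, where the $T_m$ are probability measures with
$$\int\log\frac{dT_m}{dM^{\otimes m}}\,dT_m\le m\kappa.$$
This class is convex, is bounded by $2$, and increases with $M$. Let $P_n'$ be the empirical distribution of an independent sample $Y_1',\dots,Y_n'$, and put
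$$\Phi_n=\Phi(P+P_n)\ \subseteq\ \Phi_n'=\Phi(P+P_n+P_n').$$
Three facts will be used.

- By Lemma 4 and convexity of relative entropy, $\Phi_n$ contains $\varphi_R$ whenever $R$ is a mixture of distributions with KL divergence at most $\kappa$ from $P$ or from $P_n$.
- In $\Phi_n'$ we have $\mathrm{KL}(T_m\|\nu^{\otimes m})\le mH$, where $\nu=(P+P_n+P_n')/3$.
- Swapping $Y_i$ with $Y_i'$ leaves $\Phi_n'$ unchanged. We may therefore condition on the $2n$ points, treat the class as fixed, and assign each pair to the two samples by independent random signs $\varepsilon_i$.

The $T_m$ can be parametrized by densities on powers of the disjoint union of $\mathcal Y$ and the sample indices. This parameter set is separable and independent of the data, so the suprema below are measurable.

**Lemma 5 (Covering).** *For $0<\delta\le1$, the class $\Phi_n'$ has a $\delta$-cover in the maximum norm on the $2n$ points with log-cardinality at most $CH\log n/\delta^2$.*

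*Proof.* Put $m_0=\lceil8/\delta\rceil$, $M=384\log(8n)/\delta^2$ and $M_m=\lceil Mm^{-5/2}\rceil$. Given $\varphi$ with measures $T_m$, independently draw $M_m$ tuples from $T_m$ for each $m\le m_0$. Let $\tilde\varphi$ be the sum over $m\le m_0$ of the averages of $h_m$ over these tuples. The map from the tuples to $\tilde\varphi$ does not depend on $\varphi$.

The omitted terms total at most $\delta/8$. Since $\sum_mm^{-4}/M_m\le3/M$, Hoeffding's inequality gives $|\tilde\varphi(y)-\mathbb E\tilde\varphi(y)|\le\delta/8$ except with probability $2e^{-M\delta^2/384}=1/(4n)$. So the event $E_\varphi$ that $|\tilde\varphi-\varphi|\le\delta/4$ at all $2n$ points has probability at least $1/2$.

The tuples have $N=\sum_mmM_m\le3M+m_0^2$ coordinates in total. Their law has KL divergence at most $NH$ from $\nu^{\otimes N}$. Data processing gives
$$\tfrac12\log\frac1{\nu^{\otimes N}(E_\varphi)}\le NH+\log2.$$
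For $\delta$-separated functions, the events $E_\varphi$ are disjoint. A maximal separated set thus has at most $4e^{2NH}$ elements, and it is a cover. ∎

### A.3 Uniform control of tail averages

Let $b(u)=u\log(e/u)$ for $u\le1$ and $b(u)=1$ for $u>1$. This function is nondecreasing and concave, and $b(u)\ge\min(u,1)$.

**Lemma 6.** *There is a universal $C$ such that $\mathbb EW\le C$, where*
$$W=\sup_{\varphi\in\Phi_n}\ \sup_{0<\alpha\le1}\frac{|\rho_\alpha(\varphi;P_n)-\rho_\alpha(\varphi;P)|}{b(\eta/\sqrt\alpha)}.$$

*Proof.* **Step 1: Reduction to two samples.** We have $|\min(s'/\alpha,1)-\min(s/\alpha,1)|\le|s'-s|/\max(s,\alpha)$. Together with (4) and the binomial variance, this gives for every fixed $|\varphi|\le2$
$$\mathbb E|\rho_\alpha(\varphi;P_n')-\rho_\alpha(\varphi;P)|\le4\min\{1,(\alpha n)^{-1/2}\}\le4b(\eta/\sqrt\alpha).$$
Hence $\mathbb EW\le4+\mathbb EW'$, where $W'$ is defined with $\Phi_n'$ and $P_n'$ in place of $\Phi_n$ and $P$.

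Condition on the $2n$ points, and let $I,I'$ be their random division into the two samples. Write $\mathrm{top}_k(\varphi;I)$ for the sum of the $k$ largest values of $\varphi$ on $I$. Then $\rho_{k/n}(\varphi;P_n)=\mathrm{top}_k(\varphi;I)/k$.

By Lemma 5, there are $\ell=C_1H\log n$, with $C_1\ge3$ universal, and sets $\mathcal N_j$ with $\log|\mathcal N_j|\le\ell4^j$ that have the following property. Every $f=\varphi-q$ with $\varphi\in\Phi'_n$ and $|q|\le2$ has an approximation $f_j\in\mathcal N_j$ satisfying
$$f-2^{-j}\le f_j\le f$$
at all $2n$ points. Fix an integer $k\in[4\ell,n]$, and let $J\ge0$ be the largest integer with $\ell4^J\le k/4$. Then $2^{-J}\le4\sqrt{\ell/k}$.

**Step 2: A common threshold.** Let $q_1$ be the $4k$-th largest value of $\varphi$ on all points, or $-2$ if $4k>2n$. Let $q'$ be the $k$-th largest value on $I'$.

If $4k\le2n$, fix for each member of $\mathcal N_J$ a set of $4k$ points where it is largest. By Hoeffding's inequality, such a set has fewer than $k$ points in $I'$ with probability at most $e^{-k/2}$. Except with probability $e^{-k/4}\le e^{-\ell}$, this happens for none of the sets. Then $q'\ge q_1-2^{-J}$ for every $\varphi$. This inequality is trivial if $4k>2n$.

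Put $q=\max(q_1,q')$ and $f=\varphi-q$. Then $f$ is positive at no more than $4k$ points, and
$$\mathrm{top}_k(\varphi;I)\le kq+\sum_If_+,\qquad\mathrm{top}_k(\varphi;I')\ge kq-k2^{-J}+\sum_{I'}f_+.\tag{8}$$

**Step 3: Sparse chaining.** Put $\Delta_0=(f_0)_+$ and $\Delta_j=(f_j)_+-(f_{j-1})_+$. The approximations lie below $f$, so $\Delta_j$ has at most $4k$ nonzero entries. Each entry has size at most $4\cdot2^{-j}$.

There are at most $e^{2\ell4^j}$ such vectors, and this family does not depend on the signs. For each of them, $\sum_I\Delta_j-\sum_{I'}\Delta_j$ is a Rademacher sum whose squared coefficients total at most $128k4^{-j}$. It exceeds $32\sqrt{k\ell}$ with probability at most $e^{-4\ell4^j}$. A union bound over all vectors and all $j\le J$ has total probability at most $e^{-\ell}$.

The entries of $f_+-(f_J)_+$ sum to at most $4k2^{-J}$. So (8) gives, for all $\varphi$,
$$\frac{\mathrm{top}_k(\varphi;I)-\mathrm{top}_k(\varphi;I')}k\le52(J+1)\sqrt{\ell/k}\le Cb\big(\eta\sqrt{n/k}\big).$$

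**Step 4: All tail probabilities.** Take a union bound over $k$ and exchange the roles of $I$ and $I'$. The total failure probability is at most $4ne^{-\ell}\le4n^{-2}$.

For $\alpha n\le4\ell+1$, the trivial bound $4$ is at most $Cb(\eta/\sqrt\alpha)$. For larger $\alpha$, the difference at $\alpha$ is a convex combination of the differences at the two adjacent multiples of $1/n$. Thus $W'\le C$ outside the failure event. Since always $W'\le4\sqrt n$, the lemma follows. ∎

### A.4 Proof of Theorem 1

**(a)** Replace each $g\in\mathcal G$ by $\min\{g(s),ns\}$. This leaves $K_g(P_n)$ unchanged. By (7), it changes $Q^+(P)$ by at most $2G(1/n)$. All members of the resulting sets have KL divergence at most $\kappa$ from $P$ or from $P_n$, so Lemma 3 applies with $\Phi_n$ in both directions. By (5),
$$|\widehat Q^+-Q^+|\le2G(1/n)+W\sup_\lambda\int b(\eta/\sqrt\alpha)\,d\lambda(\alpha),$$
where $\lambda$ ranges over the mixing measures of the truncated curves. Since $b'(u)=\log(1/u)$ on $(0,1)$,
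$$\int b(\eta/\sqrt\alpha)\,d\lambda=\int_0^1\lambda\big((0,\eta^2/u^2]\big)\log\frac1u\,du\le\int_0^1G(\eta^2/u^2)\log\frac1u\,du=:\Omega_n.$$
Also $\Omega_n\ge G(\eta^2)\ge G(1/n)$. Lemma 6 now gives the first inequality in (3).

For the second, note that $G(s)\le r_n\sqrt{ns}$ for $s\ge1/n$, and that $r_n\ge n^{-1/2}$. If $\eta\ge1$, then $\Omega_n=1\le r_n\sqrt n\,\eta$. Otherwise, splitting the integral at $u=\eta$ gives
$$\Omega_n\le\eta\log(e/\eta)+\tfrac12r_n\sqrt n\,\eta\log^2(1/\eta)\le Cr_n\sqrt H(\log n)^{5/2}.$$

**(b)** Combine (4), (6) and the bound $\mathbb E|\sqrt{P_n(S)}-\sqrt{P(S)}|\le n^{-1/2}$.

**(c)** For $Y\sim\mathrm{Bernoulli}(\sin^2\vartheta)$, the sharp bound is $G(\sin^2\vartheta)$. Fix $s\ge1/n$, and divide $[0,\arcsin\sqrt s]$ into at most $3\sqrt{ns}$ intervals of length at most $n^{-1/2}$. Since $G(0)=0$, the bound increases across one of them by some $\Delta\ge G(s)/(3\sqrt{ns})$.

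At the endpoints of that interval, the two laws of the sample have Hellinger affinity at least $(1-1/(2n))^n\ge1/2$. The minimum of their densities therefore integrates to at least $1/8$. For any estimator, one of the two risks is at least $\Delta/16$. Taking the supremum over $s$ proves (c).

Finally, $H\le\log(3n)$. Dominated convergence gives $\Omega_n\to G(0+)$, while $r_n\ge G(0+)$. This proves the last two assertions. ∎

### A.5 Proof of Theorem 2

**Upper bound.** Concavity gives $g'(s)\le G(s)/s\le Cs^{\theta-1}$, so $\sup_g\int g'\log g'<\infty$. Since $2\theta<1$, we obtain $\Omega_n\le C\eta^{2\theta}\le C(\log n/n)^\theta$.

**Lower bound.** We treat the $\chi^2$ model at the same time, with $\theta=1/2$. Its KL divergences are also bounded.

Let $Y=(I,B)$, where $I\in\{1,\dots,m\}$ and $B$ is independent of $I$ and uniform on $\{-1,1\}^m$. Consider the $2$-smooth quadratic query
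$$F(R)=\sum_{i=1}^mR(I=i)\,\mathbb E_RB_i.$$

Under $P_0$, let $I$ be uniform. Take $R\in K_g(P_0)$ with $g\in\mathcal G$. Superadditivity of relative entropy and Pinsker's inequality give
$$\sum_i(\mathbb E_RB_i)^2\le2\,\mathrm{KL}(R\|P_0)\le C.$$
We also have $\sum_iR(I=i)^2\le Cm^{-2\theta}$. For $\theta<1/2$, this holds because the $i$-th largest mass is at most $G(i/m)/i\le Ci^{\theta-1}m^{-\theta}$. For the $\chi^2$ model, the sum is at most $(1+\Gamma)/m$ by data processing. The Cauchy–Schwarz inequality now gives $Q^+(P_0)\le C_2m^{-\theta}$.

Under $P_j$, let $I$ have law $(1-t)\,\mathrm{Unif}+t\delta_j$, where $t=D/m$ for a constant $D$. By (4), there is an admissible reweighting $R_1$, depending only on $I$, with $R_1(I=j)\ge G(t)/2$.

Fix $g_2\in\mathcal G$ other than the identity, and put $\gamma=2g_2(1/2)-1>0$. There is an admissible reweighting $R_2$, depending only on $B_j$, with $\mathbb E_{R_2}B_j=\gamma$.

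By convexity of $\mathcal G$, the distribution $R=(R_1+R_2)/2$ is admissible. It satisfies $\mathbb E_RB_i=0$ for $i\ne j$, so $F(R)\ge\gamma G(t)/8$. Choosing $D$ large gives
$$Q^+(P_j)\ge Q^+(P_0)+m^{-\theta}\quad\text{for every }j.$$

Take $m=\lceil2D^2n/\log n\rceil$. Since $\int dP_j\,dP_l/dP_0=1+t^2(m\mathbf 1\{j=l\}-1)$,
$$\chi^2\Big(\frac1m\sum_jP_j^{\otimes n}\,\Big\|\,P_0^{\otimes n}\Big)\le\frac{e^{nD^2/m}}m\le\frac{\sqrt n}m\to0.$$
No test separates $P_0^{\otimes n}$ from this mixture. Every estimator therefore has worst-case risk at least $(1/4-o(1))m^{-\theta}$. ∎

### A.6 Proof of Theorem 3

In this proof, define the classes with $\kappa=\log\Lambda$, so that $H=\log(3\Lambda)$.

**(a)** Put $Z_\pm=\sup_{\varphi\in\Phi_n,|q|\le2}\pm(P_n-P)(\varphi-q)_+\ge0$. Lemma 3 and (5) give $\pm(\widehat Q^+-Q^+)\le\Lambda Z_\pm$. Symmetrization over $\Phi_n'$ and the contraction principle (Ledoux & Talagrand, 1991) yield
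$$\mathbb EZ_\pm\le2\,\mathbb E\sup_{\varphi\in\Phi_n'}\frac1n\sum_i\varepsilon_i\varphi(Y_i)+\frac4{\sqrt n}.$$

Let $\xi(z)=n^{-1}\sum_i\varepsilon_ih_m(Y_i;z)$. For $\tau>0$, the variational formula for relative entropy gives $\tau\,T_m\xi\le mH+\log\nu^{\otimes m}e^{\tau\xi}$. Also $\mathbb E_\varepsilon e^{\tau\xi(z)}\le e^{\tau^2m^{-4}/(2n)}$. Jensen's inequality and optimization over $\tau$ give
$$\mathbb E\sup_{T_m}T_m\xi\le m^{-3/2}\sqrt{2H/n}.\tag{9}$$
Summing over $m$ shows that $\mathbb EZ_\pm\le12\sqrt{H/n}$.

Changing one observation moves mass at most $\Lambda/n$. By (1), it changes $\widehat Q^+$ by at most $2\Lambda/n$. McDiarmid's inequality completes the proof of (a).

**(b)** Let $\Lambda=w_+$, and let $K$ and $K_n$ be the identified sets at $P$ and $P_n$. Their support function is
$$\rho(\varphi;P)=\min_{|q|\le2}\{q+P\omega(\varphi-q)\}.$$
For $\varphi^*=\varphi_{R^*}$, the unique minimizer is $q^*$. For $(R,R')\in K\times K_n$, put $\bar\varphi=\int_0^1\varphi_{(1-t)R+tR'}\,dt$. This function lies in the subclass $\Phi_n^b\subseteq\Phi_n$ defined by $T_m\le\Lambda^m(P+P_n)^{\otimes m}$.

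By the proof of (a), $D_n=\sup_{\Phi_n}|\rho(\varphi;P_n)-\rho(\varphi;P)|\to0$ in probability. Passing to subsequences, we may assume that this convergence is almost sure.

**Step 1: Consistency.** Let $\mathcal A$ be a countable generating algebra. Almost surely, $P_n\to P$ on $\mathcal A$. By the strong law for bounded V-statistics, also
$$(P+P_n)^{\otimes(m+1)}|h_m-\tilde h|\to2^{m+1}P^{\otimes(m+1)}|h_m-\tilde h|$$
for all $m$ and all rational step functions $\tilde h$ built from $\mathcal A$. Work on this event.

Any sequence from $K$ or $K_n$ has a subsequence that converges on $\mathcal A$. The limit lies between $w_-P$ and $w_+P$, so it extends to some $R_\infty\in K$.

Truncate the series in Lemma 4 and approximate its kernels by step functions. For large $n$, this approximates $\varphi_R$ in $L^1(P+P_n)$ to any given accuracy, uniformly over $R\le\Lambda(P+P_n)$. The approximant is a step function on a fixed partition, and its values are polynomials in the cell masses of $R$. Consequently, convergence to $R_\infty$ on $\mathcal A$ implies $\|\varphi_R-\varphi_{R_\infty}\|_{L^1(P+P_n)}\to0$. By (1), it also implies $F(R)\to F(R_\infty)$.

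Uniqueness of $R^*$ now shows the following. If $F(R)$ and $F(R')$ are both at least $Q^+-o(1)$, then
$$\|\bar\varphi-\varphi^*\|_{L^1(P+P_n)}\to0.\tag{10}$$

**Step 2: Two fixed points.** Fan's (1972) inequality states the following. Let $\zeta(u,v)$ be continuous in $u$, concave in $v$ and zero on the diagonal of a compact convex set. Then some $u$ satisfies $\zeta(u,v)\le0$ for all $v$.

Let $R'$ maximize $F$ on $K_n$, and apply the inequality on $K$ to $\zeta(R,S)=(S-R)\bar\varphi$. This map is weakly continuous in $R$, because weak convergence of bounded densities implies bounded pointwise convergence of $\bar\varphi$ by Lemma 4. We obtain $R\in K$ with $R\bar\varphi=\rho(\bar\varphi;P)$, and so
$$\widehat Q^+-Q^+\le F(R')-F(R)\le\rho(\bar\varphi;P_n)-\rho(\bar\varphi;P).$$

Next fix $R=R^*$ and apply the inequality on $K_n$. This gives a second pair, with $R'\bar\varphi=\rho(\bar\varphi;P_n)$ and
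$$\widehat Q^+-Q^+\ge F(R')-F(R^*)\ge\rho(\bar\varphi;P_n)-\rho(\bar\varphi;P).$$

All four distributions have value at least $Q^+-2D_n$, so (10) holds for both pairs. For either pair, let $q_n$ and $\hat q_n$ be minimizers in $\rho(\bar\varphi;P)$ and $\rho(\bar\varphi;P_n)$. Both objectives converge uniformly to $q+P\omega(\varphi^*-q)$, so $q_n,\hat q_n\to q^*$. Moreover,
$$(P_n-P)\omega(\bar\varphi-\hat q_n)\le\rho(\bar\varphi;P_n)-\rho(\bar\varphi;P)\le(P_n-P)\omega(\bar\varphi-q_n).$$

**Step 3: Equicontinuity.** Let $W_n(\delta)$ be the supremum of
$$\sqrt n\,\big|(P_n-P)\{\omega(\varphi-q)-\omega(\varphi^*-q^*)\}\big|$$
over $\varphi\in\Phi_n^b$ with $\|\varphi-\varphi^*\|_{L^1(P)}\le\delta$, and over $|q-q^*|\le\delta$. By Step 2, it suffices to show that $\lim_{\delta\to0}\limsup_n\mathbb EW_n(\delta)=0$.

Enlarge $P+P_n$ to $3\nu$ in the definition of the class. The enlarged class is invariant under swaps. Symmetrization and contraction give
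$$\mathbb EW_n(\delta)\le C\Lambda\Big(\delta+\mathbb E\sup_\varphi\Big|n^{-1/2}\sum_i\varepsilon_i(\varphi-\varphi^*)(Y_i)\Big|\Big).$$

Let $\Pi$ be conditional expectation under $P$ on a finite partition of $\mathcal Y$. The finite-dimensional part $\Pi(\varphi-\varphi^*)$ contributes at most $C_\Pi\delta$.

The functions $\varphi-\Pi\varphi$ and $\varphi^*-\Pi\varphi^*$ have kernels $e_m=h_m-\Pi h_m$, where $\Pi$ acts on $y$. These satisfy $|e_m|\le2m^{-2}$. By the argument for (9), applied to $|\xi|$, the terms with $m>m_0$ contribute at most $C\sqrt{H/m_0}$. Each term with $m\le m_0$ contributes at most
$$2(3\Lambda)^m\Big(\mathbb E\int P_n\,e_m(\cdot;z)^2\,d\nu^{\otimes m}(z)\Big)^{1/2}\to2(3\Lambda)^m\|e_m\|_{L^2(P^{\otimes(m+1)})}.$$
The limit holds because tuples with repeated sample indices have total weight $O(1/n)$. By martingale convergence, it vanishes as the partition is refined. Choose first $m_0$, then the partition, and then $\delta$. ∎

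### A.7 Proof of Theorem 4

Put $h=n^{-1/(2\beta+d)}$, so that $k=nh^d=h^{-2\beta}$. Apply the estimator to the first $k'=\lfloor c_0k/2\rfloor$ outcomes observed in the $h$-neighborhood. If there are fewer, return any value of $F$. That event has probability at most $e^{-c_0k/8}$, and the error on it is at most $2$.

Otherwise, the selected outcomes are independent draws from a mixture $\bar P$. By convexity of the squared Hellinger distance, $|\sqrt{\bar P(S)}-\sqrt{P(S)}|\le C_0k^{-1/2}$ for all $S$. Then (6) and (7) give
$$|Q^+(\bar P)-Q^+(P)|\le2(1+2C_0)r_k.$$
Apply Theorem 1(a) or Theorem 3(a) to $\bar P$, and use $r_{k'}\le\sqrt{k/k'}\,r_k$. This proves the upper bounds.

For the lower bound, choose $\vartheta_0<\vartheta_1$ as in the proof of Theorem 1(c), with $k$ in place of $n$. At distance $v$ from $(x,a)$, compare the success probabilities
$$\sin^2\vartheta_0\qquad\text{and}\qquad\sin^2\{\vartheta_0+(\vartheta_1-\vartheta_0)(1-v/h)_+\}.$$
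Both satisfy the Hölder condition, since $\vartheta_1-\vartheta_0\le h^\beta$. The affinity for one observation is at least $1-h^{d+2\beta}/2=1-1/(2n)$. The rest of that proof is unchanged. ∎

### A.8 Proof of Lemma 2 and Table 1

The curves have the form $\pi s+(1-\pi)\int_0^sw^\downarrow$, where $w^\downarrow$ is the decreasing rearrangement of $w$. It therefore suffices to take $\pi=0$. Both $f$-constraints are convex in $w^\downarrow$, so $\mathcal G$ is convex.

For the MSM and Rosenbaum's model, $w\le\Gamma$, and so $s\le G(s)\le\Gamma s$. For $f(u)=|u-1|^p$, Hölder's inequality gives $G(s)\le s+\Gamma^{1/p}s^{1-1/p}$. For KL, data processing gives $G(s)\log(1/s)\le\Gamma+\log2$.

For the lower bounds, let $s\le t\le1/2$. Take $w=t/s$ with probability $s$, and $w=(1-t)/(1-s)$ otherwise. For all the listed $f$,
$$\mathbb Ef(w)\le sf(t/s)+O(t),\qquad\mathbb E[wf(1/w)]=O(t).$$
For a small constant $c$ and all small $s$, the following choices are therefore admissible: $t=cs^{1-1/p}$ for $|u-1|^p$, $t=c/\log(1/s)$ for KL, and $t=c$ for total variation and Hellinger. In each case $G(s)\ge t$.

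The rates now follow from Theorems 1–3. For $\chi^2$, use that $H$ is bounded. For KL, splitting the integral at $u=\sqrt\eta$ gives $\Omega_n\le G(\eta)+b(\sqrt\eta)=O(1/\log n)$. ∎

## B Discussion on limitations and future work

**Limitations:** For general models, including $\chi^2$, our upper and lower bounds differ by logarithmic factors.

The results concern the global optimum of the sample problem. We give no efficient algorithm for nonconvex queries and do not analyze the training of NeuralCSA. We also treat one treatment value at a time, so differences of our bounds are valid for contrasts but need not be sharp.

Lipschitz continuity cannot replace smoothness. For $F(R)=-\mathrm{TV}(R,\mathrm{Unif}[0,1])$, the sharp bound is $0$ at the uniform distribution and $-1$ at every finitely supported distribution. A sample of size $n$ cannot distinguish the former from the uniform distribution on $N\gg n^2$ random points.

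**Future work:** The exact logarithmic factor for the $\chi^2$ model remains open. So does the weakest smoothness under which Theorem 1 holds.
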